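# A short convergence proof for a cutting plane algorithm with auxiliary functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Zabotin and Kazaeva for a cutting algorithm that minimizes a convex function over a compact convex set with nonempty interior. The algorithm approximates the epigraphs of auxiliary functions built from exterior penalties. The theorem states that, if the penalties grow to infinity outside the admissible set, then every limit point of the approximations is optimal. The proof rests on one observation: a point at which a cut is made cannot be interior to the intersection of all the approximating sets. It is self-contained and needs neither estimates for the cutting planes nor limits of their normals.

## 1. Introduction

Cutting plane methods replace a convex programming problem by a sequence of simpler, usually linear, problems. They go back to Cheney and Goldstein [1] and Kelley [2]. In Veinott's variant [3], each cut supports the admissible set at the point where the segment from a fixed interior point to the current iterate meets the boundary. Zabotin and Kazaeva [4] apply such cuts to the epigraphs of penalized objective functions, which change as the process runs. A related method appears in [5].

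The convergence proof in [4] takes from [6] a uniform bound on the position of the cutting planes relative to the interior point. From this bound it derives an estimate involving two different iterates, and concludes that the iterates approach the boundary points along convergent subsequences. For a fixed set, the standard arguments likewise pass to the limit in the inequalities that define the cuts (e.g., [7]). Serrano, Schwarz and Gleixner [8] instead reduce Veinott's method to Kelley's by means of the gauge function, and then invoke Kelley's convergence theorem.

Here we prove the main theorem of [4] (Theorem 2 there and below) under its original assumptions and for the whole sequence of iterates. The idea of comparing iterates with boundary points comes from [3, 4]. Our tool is the classical line segment principle [9, Theorem 6.1], whose one-line proof is included. The simplification is to apply this principle to the intersection of all the approximating sets. This replaces the uniform bound, the two-iterate estimate and the gauge reduction, and it treats fixed and changing penalties at once.

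## 2. Problem setting

Consider the problem

$$\min\{f(x):x\in D\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $D\subset\mathbb R^n$ is compact and convex. As in [4], the algorithm starts from an interior point of the epigraph of $f$ over $D$, so $D$ must have nonempty interior.

Let $f^*$ be the optimal value and $X^*$ the solution set of (1). Put $K=\{0,1,\dots\}$ and

$$E=\{(x,\gamma):x\in D,\ \gamma\ge f(x)\}.$$

For $Q\subset\mathbb R^{n+1}$, let $W(z,Q)$ be the set of unit vectors $a$ such that $\langle a,u-z\rangle\le0$ for all $u\in Q$. A *penalty function* is a convex function $\mathbb R^n\to\mathbb R$ that vanishes on $D$ and is positive outside $D$.

We use two textbook facts [9]: finite convex functions on $\mathbb R^n$ are continuous, and $W(z,Q)\ne\emptyset$ when $z$ is a boundary point of a closed convex set $Q$.

## 3. The cutting algorithm and discussion

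The algorithm of [4] builds penalty functions $P_i$, with which we associate

$$F_i=f+P_i,\qquad E_i=\{(x,\gamma)\in\mathbb R^{n+1}:\gamma\ge F_i(x)\}.$$

Its input consists of a point $v\in\operatorname{int}E$, a penalty function $P_0$, a compact convex set $D_0\supset D$, a closed convex set $M_0\supset E_0$, a number $\bar\gamma\le\min\{f(x):x\in D_0\}$, and positive numbers $\Delta_k$, $k\in K$. Initially $i=k=0$.

1. Compute a solution $u_i=(y_i,\gamma_i)$ of
$$\min\{\gamma:(x,\gamma)\in M_i,\ x\in D_0,\ \gamma\ge\bar\gamma\}.\tag{2}$$
Stop if $u_i\in E$.

2. If
$$F_i(y_i)-\gamma_i>\Delta_k,\tag{3}$$
keep $P_{i+1}=P_i$ and go to step 4. Otherwise take a penalty function $P_{i+1}$ that is strictly greater than $P_i$ outside $D$.

3. Record $i_k=i$ and $(x_k,\sigma_k)=u_i$, and replace $k$ by $k+1$.

4. Take the point $v_i$ where the segment $[v,u_i]$ meets the boundary of $E_i$, and any $a_i\in W(v_i,E_i)$.

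5. Put
$$M_{i+1}=M_i\cap\{u:\langle a_i,u-v_i\rangle\le0\},\tag{4}$$
replace $i$ by $i+1$, and return to step 1.

We first check that these steps can be carried out. The sets $E_i$ and $M_i$ are closed and convex, and both sequences are decreasing. Since the cut (4) removes no point of $E_i$, induction gives

$$E\subset E_i\subset M_i.\tag{5}$$

Hence $(x,F_i(x))$ is admissible in (2) for every $x\in D_0$. The admissible set of (2) is closed, with $x$ bounded and $\gamma$ bounded below, so a solution exists. It satisfies $\gamma_i\le F_i(x)$ for all $x\in D_0$.

Taking $x=y_i$ shows that $u_i\notin\operatorname{int}E_i$. Since $v\in\operatorname{int}E_i$, step 4 is possible. Taking $x\in X^*$ gives

$$\bar\gamma\le\gamma_i\le f^*.\tag{6}$$

In particular, the sequence $\{u_i\}$ is bounded. The stopping rule is justified as in [4].

**Theorem 1.** *If $u_i\in E$, then $y_i\in X^*$.*

*Proof.* We have $y_i\in D$, and (6) gives $f(y_i)\le\gamma_i\le f^*$. ∎

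From now on, suppose that the algorithm does not stop. The following lemma is the key step.

**Lemma 1.** *Every limit point $\bar u$ of $\{u_i\}$ belongs to $E_m$ for all $m\in K$.*

*Proof.* The set $M=\bigcap_{i\in K}M_i$ is convex, and $v\in\operatorname{int}M$ by (5). No $v_i$ belongs to $\operatorname{int}M$, because by (4) the set $M$ lies in a half-space that has $v_i$ on its boundary.

Write $v_i=t_iv+(1-t_i)u_i$ with $t_i\in[0,1]$. Pass to a subsequence along which $u_i\to\bar u$ and $t_i\to t$, so that

$$v_i\to\bar v=tv+(1-t)\bar u.$$

For $i\ge m$, the points $u_i$ and $v_i$ lie in the closed sets $M_m$ and $E_m$, respectively. Therefore $\bar u\in M$, and $\bar v\in E_m$ for every $m$.

If $t>0$, then $t\operatorname{int}M+(1-t)\bar u$ is an open subset of $M$ containing $\bar v$. It then contains some $v_i$, which is impossible. So $t=0$, and $\bar u=\bar v\in E_m$ for every $m$. ∎

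Both convergence statements of [4] now follow directly. The first says that the sequences $\{x_k\}$ and $\{\sigma_k\}$ are infinite.

**Lemma 2** (Lemma 1 of [4]). *The index $i_k$ is defined for every $k\in K$.*

*Proof.* Otherwise, from some iteration $m$ on, the counter $k$ is constant, $F_i=F_m$, and (3) holds. A limit point $(y',\gamma')$ of the bounded sequence $\{u_i\}$ then satisfies $F_m(y')-\gamma'\ge\Delta_k>0$. This contradicts Lemma 1. ∎

**Theorem 2.** *Suppose that*

$$\lim_{i\to\infty}P_i(x)=+\infty\quad\text{for all }x\notin D.\tag{7}$$

*Then every limit point $(\bar x,\bar\sigma)$ of $\{u_i\}$, and in particular every limit point of its subsequence $\{(x_k,\sigma_k)\}$, satisfies $\bar x\in X^*$ and $\bar\sigma=f^*$.*

*Proof.* By Lemma 1 and (6),

$$f(\bar x)+P_m(\bar x)\le\bar\sigma\le f^*\quad\text{for all }m\in K.$$

Thus the numbers $P_m(\bar x)$ are bounded above, and (7) forces $\bar x\in D$. Consequently $f^*\le f(\bar x)\le\bar\sigma\le f^*$. ∎

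Since $\{u_i\}$ is bounded, Theorem 2 also shows that, under (7), $\gamma_i\to f^*$ and $\operatorname{dist}(y_i,X^*)\to0$. Condition (7) is easy to meet. By Lemma 2, it suffices to take $P_i(x)=(k+1)\operatorname{dist}(x,D)$, where $k$ is the value of the counter at the start of iteration $i$.

As in [4], the positive numbers $\Delta_k$ are arbitrary. Indeed, the test (3) enters only in Lemma 2. The proofs of Lemma 1 and Theorem 2 remain valid for any rule that decides when to increase the penalty, provided, for Theorem 2, that (7) holds.

## References

[1] Cheney E W and Goldstein A A 1959 Newton's method for convex programming and Tchebycheff approximation *Numer. Math.* vol 1 pp 253–268

[2] Kelley J E 1960 The cutting-plane method for solving convex programs *J. Soc. Indust. Appl. Math.* vol 8 no 4 pp 703–712

[3] Veinott A F 1967 The supporting hyperplane method for unimodal programming *Oper. Res.* vol 15 no 1 pp 147–152

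[4] Zabotin I Ya and Kazaeva K E 2016 One cutting plane algorithm using auxiliary functions *IOP Conf. Ser.: Mater. Sci. Eng.* vol 158

[5] Zabotin I Ya and Kazaeva K E 2019 A version of the penalty method with approximation of the epigraphs of auxiliary functions (in Russian) *Uchenye Zapiski Kazanskogo Universiteta Ser. Fiz.-Matem. Nauki* vol 161 no 2 pp 263–273

[6] Zabotin I Ya 2011 Some embedding-cutting algorithms for mathematical programming problems (in Russian) *Izv. Irkutsk. Gos. Univ. Ser. Matem.* vol 4 no 2 pp 91–101

[7] Horst R and Tuy H 1996 *Global Optimization: Deterministic Approaches* 3rd edn (Berlin: Springer)

[8] Serrano F, Schwarz R and Gleixner A 2019 On the relation between the extended supporting hyperplane algorithm and Kelley's cutting plane algorithm arXiv:1905.08157

[9] Rockafellar R T 1970 *Convex Analysis* (Princeton: Princeton University Press)
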